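# Converging to Local Nash Equilibria, and to Nothing Else, by Redrawing Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao & Zhang (2023) showed that, under two invertibility assumptions, the strictly stable fixed points of double Follow-the-Ridge are the differential Nash equilibria of a general-sum game. We remove both assumptions, cover all local Nash equilibria, and make the convergence global. Our algorithm, regret-triggered resampling (RTR), is a memoryless random update that evaluates each player's cost twice per iteration. In every game with locally Lipschitz costs, a point is a local Nash equilibrium if and only if it is stable for RTR at all small test radii. If an equilibrium of the chosen radius exists, RTR converges to one almost surely from every initial point. A Newton correction preserves these properties in smooth games and gives quadratic convergence at regular equilibria. We also bound the number of iterations spent away from approximate equilibrium, with an exponent that is optimal up to a constant factor.

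## 1 Introduction

In minimization, the points that attract gradient descent are closely tied to the solutions of the problem. The tie breaks when several players minimize different costs. Simultaneous gradient descent can settle at points that are not Nash equilibria, and it can be repelled by points that are (Mazumdar et al., 2020).

This has prompted a search for update rules whose stable points are exactly the equilibria. Mazumdar et al. (2019) and Adolphs et al. (2019) treated zero-sum games. Bao & Zhang (2023) reached general-sum games with double Follow-the-Ridge (double-FTR). Their theorem rests on linearization. It therefore concerns only equilibria certified by second derivatives, needs invertibility assumptions, and says nothing about distant initial points.

We propose regret-triggered resampling (RTR). Each player tests one random deviation. If a deviation is profitable, the trailing ternary digits of the strategy profile are redrawn, and a smaller profit leaves more digits intact. As in double-FTR, the same rule is applied at every iteration and the current profile is the only state.

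| | double-FTR | This paper |
|---|---|---|
| Costs | twice continuously differentiable | locally Lipschitz |
| Invertibility | own Hessians and game Jacobian | not needed |
| Equilibria covered | differential Nash | all local Nash |
| Convergence | local, deterministic | local in probability, global almost surely |
| Rate at regular equilibria of smooth games | linear | quadratic, with the Newton correction |

To our knowledge, no earlier update rule has these guarantees, even for polynomial games. The price is randomization, together with a worst-case running time exponential in the dimension. We show that the latter is unavoidable in this generality.

Section 2 fixes notation and explains the limits of linearization. Section 3 presents RTR and the results. Sections 4 and 5 discuss earlier work, and Section 6 gives examples. Proofs are in Appendix A, and Appendix B treats constraints.

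## 2 Background

### 2.1 Games and equilibrium concepts

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $f_i(z)$, where $z=(x_1,\dots,x_N)\in\mathbb R^d$. We write $z_{-i}$ for the strategies of the other players and $|\cdot|$ for the maximum norm.

**Assumption 1.** Each $f_i$ is locally Lipschitz.

**Definition 2.1** (Local Nash equilibrium). For $r>0$, let $E_r$ be the set of $z$ such that $f_i(z)\le f_i(x_i',z_{-i})$ for all $i$ and all $x_i'$ with $|x_i'-x_i|\le r$. A point is a local Nash equilibrium if it lies in $E_r$ for some $r>0$.

For $\xi=(\xi_1,\dots,\xi_N)\in[-1,1]^d$, define the *regret* and the *local exploitability* by

$$\rho(z,\xi)=\max_i\big(f_i(z)-f_i(x_i+r\xi_i,z_{-i})\big)_+,\qquad G(z)=\max_\xi\rho(z,\xi).$$

Then $E_r=\{G=0\}$, which is closed.

For $C^2$ costs, let $\omega=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$ and let $J$ be its Jacobian. A zero of $\omega$ is a *stationary point*, and it is *regular* if $J$ is invertible there. It is a *differential Nash equilibrium* (DNE) if every own Hessian $\nabla^2_{x_ix_i}f_i$ is positive definite there. Every DNE is a local Nash equilibrium. The converse holds when the own Hessians are invertible.

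We write $\mathbb P_z$ for the law of the iterates started at $z$.

**Definition 2.2** (Stable point). A point $z^*$ is stable if for all $\varepsilon,\eta>0$ there is a neighbourhood of $z^*$ on which

$$\mathbb P_z\big(\sup\nolimits_t|z_t-z^*|\le\varepsilon\big)\ge1-\eta .$$

For a deterministic rule this is Lyapunov stability.

### 2.2 Issues with linearization

With equal learning rates, double-FTR is the update $z\mapsto z-\gamma D^{-1}J^\top\omega$, where $D$ is the block-diagonal matrix of own Hessians. Bao & Zhang (2023, Theorem 1) assume that $D$ is invertible everywhere and that $J$ is invertible at every fixed point of the update. For suitable $\gamma$, they prove that a fixed point is strictly stable, meaning that its linearization has spectral radius below one, exactly when it is a DNE. They also show that the eigenvalues at fixed points are real.

The assumption on $J$ cannot be dropped, and no continuous deterministic rule avoids the underlying difficulty.

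**Proposition 1.** *For $\lambda\ge0$, consider the game*

$$f_1(x,y)=\tfrac12(x-y)^2,\qquad f_2(x,y)=\tfrac12(y-x+x^2+\lambda)^2.$$

*For $\lambda=0$ the origin is a DNE and is the only stationary point. For $\lambda>0$ there is no stationary point.*

*(a) For $\lambda>0$ and small $\gamma$, double-FTR has a strictly stable fixed point.*

*(b) Let $T_\lambda(z)$ be an update that is continuous in $(\lambda,z)$, and suppose the origin is asymptotically stable for $T_0$. For every $\varepsilon>0$ and all small $\lambda>0$, the orbits of $T_\lambda$ from some neighbourhood of the origin stay within $\varepsilon$ of it forever.*

A continuous deterministic rule that is attracted to this DNE is thus trapped, in nearby games, in a region with no equilibrium.

## 3 Regret-triggered resampling

For $k\in\mathbb Z$, the *cells of level $k$* are the cubes

$$3^{-k}\big(v+[-\tfrac12,\tfrac12)^d\big),\qquad v\in\mathbb Z^d .$$

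Each is the disjoint union of $3^d$ cells of level $k+1$. Every bounded set lies in a *central* cell, meaning one with $v=0$. Let $Q_k(z)$ be the cell of level $k$ containing $z$. Drawing uniformly from $Q_k(z)$ amounts to redrawing the balanced ternary digits of $z$ after position $k$.

For $a>0$, let $k(a)$ be the least integer $k\ge0$ with $3^{-k}\le a^2$. Put $\theta=3^{-d-2}$.

**Algorithm 1** Regret-triggered resampling (RTR)

**Require:** initial point $z_0$ and test radius $r>0$. For $t=0,1,\dots$:

1. Draw $\xi_t$ uniformly from $[-1,1]^d$. Independently draw an integer $j_t\ge0$ with $\mathbb P(j_t=j)=(1-\theta)\theta^j$.
2. Compute $\rho_t=\rho(z_t,\xi_t)$.
3. If $\rho_t=0$, set $z_{t+1}=z_t$. Otherwise draw $z_{t+1}$ uniformly from $Q_{k(\rho_t)-j_t}(z_t)$.

Here is the intuition for using cells. Small Gaussian perturbations accumulate into a diffusion, and a diffusion in dimension two or more typically misses any given point. Resamplings inside a cell never carry the profile out of that cell, however many there are. Near an equilibrium, RTR therefore searches each cell many times before leaving it, and it usually finds the correct subcell first.

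### 3.1 Convergence of RTR

**Theorem 1.** *Under Assumption 1, the following hold for Algorithm 1 with any $r>0$.*

*(a) A point is stable if and only if it lies in $E_r$. Hence a point is a local Nash equilibrium if and only if it is stable for all sufficiently small $r$.*

*(b) If $E_r\ne\emptyset$, then from every initial point the iterates converge almost surely to a point of $E_r$. If $E_r=\emptyset$, they almost surely visit every nonempty open set infinitely often.*

*(c) If $E_r\neq\emptyset$, then $\sum_tG(z_t)^{3d+4}<\infty$ almost surely.*

Part (b) excludes spurious cycles and trapping regions as well as spurious limits. By part (c), the total number of iterations with $G(z_t)>\varepsilon$ is $O(\varepsilon^{-3d-4})$, with a random constant. Nothing is assumed about the shape of $E_r$.

**Corollary 1** (Local convergence). *Let $z^*\in E_r$ and $\varepsilon>0$. With probability tending to one as $z_0\to z^*$, the iterates stay within $\varepsilon$ of $z^*$ and converge to a point of $E_r$. If $z^*$ is isolated in $E_r$, the probability of converging to $z^*$ tends to one.*

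*Proof.* Combine parts (a) and (b). For the last claim, take $\varepsilon$ smaller than the distance from $z^*$ to the rest of $E_r$. □

### 3.2 A Newton correction

For $C^2$ costs we can add a Newton step, with a cell as its trust region. Let $\sigma(z)$ be the smallest singular value of $J(z)$. If $\sigma(z)=0$, put $Y(z)=z$. Otherwise let $P(z)$ be the point $z-J(z)^{-1}\omega(z)$, clipped coordinatewise to the closure of $Q_{k(\sigma(z))}(z)$, and put

$$Y(z)=(1-\beta)P(z)+\beta z,\qquad\beta=\min\{1,|\omega(z)|\}.$$

Either $\beta>0$ or $P(z)=z$, so $Y(z)$ lies in the half-open cell $Q_{k(\sigma(z))}(z)$.

**Algorithm 2** Newton-RTR

Run Algorithm 1 with step 3 replaced by the following. If $\rho_t=0$, set $z_{t+1}=Y(z_t)$. Otherwise draw $z_{t+1}$ uniformly from $Q_{k(\rho_t)-j_t}(Y(z_t))$.

**Theorem 2.** *Let the costs be $C^2$. Suppose that $J$ is locally Lipschitz, or that every point of $E_r$ is regular. Then Theorem 1 holds for Algorithm 2. Moreover, at every regular $z^*\in E_r$:*

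*(a) For every outcome of the random draws, the update has derivative zero at $z^*$.*

*(b) Almost surely, if $z_t\to z^*$, the convergence is superlinear.*

*(c) If $J$ is locally Lipschitz, then $\mathbb E\big[|z_{t+1}-z^*|\,\big|\,z_t\big]\le C|z_t-z^*|^2$ whenever $z_t$ is near $z^*$.*

Under the assumptions of Bao & Zhang, the local Nash equilibria are the DNE and all of them are regular. Theorem 2 therefore applies to every game they consider. For small $r$, each DNE is strictly stable with all eigenvalues of the linearized update equal to zero. In particular, their conclusion that the eigenvalues are real carries over.

### 3.3 General regrets

**Remark 1.** Let $E$ be a closed set and let $\rho(z,\xi)\ge0$ be measurable. Replace $a^2$ in the definition of $k(a)$ by a nondecreasing function $s(a)$ that vanishes only at $0$. The proof of Theorem 1(a) and (b), with $E$ in place of $E_r$, uses only two properties:

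- **(R1)** Each $z^*\in E$ has a neighbourhood on which $s(\rho(z,\xi))\le|z-z^*|$ for all $\xi$.
- **(R2)** Each point outside $E$ has a neighbourhood on which $\mathbb P(\rho(z,\xi)\ge c)\ge c$ for some $c>0$.

Both hold for $s(a)=a^2$ when $\rho$ is locally Lipschitz and $E=\{z:\rho(z,\cdot)\equiv0\}$. With $s(a)=e^{-1/a}$ they hold for locally Hölder costs, whatever the exponent.

This lets the algorithm search for the test radius as well.

**Corollary 2** (No parameters). *Run RTR on $(z,u)\in\mathbb R^{d+1}$, with $\theta=3^{-d-3}$ and with the regret of $z$ computed at radius $e^{-u}$. Under Assumption 1, if the game has a local Nash equilibrium, then $z_t$ converges almost surely to one from every initial state.*

*Proof.* The regret is locally Lipschitz in $(z,u,\xi)$. The set $E=\{(z,u):z\in E_{e^{-u}}\}$ is nonempty. Apply Remark 1. □

### 3.4 Limits of improvement

A *query algorithm* is any measurable, possibly randomized, procedure that receives $z_0$ and evaluates the costs and their derivatives, where these exist, at finitely many points per iteration. It may use unlimited memory.

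**Theorem 3.**

*(a) No query algorithm has both of the following properties in all $C^\infty$ games: every local Nash equilibrium is stable, and from every initial point the probability of converging to any other kind of point is zero.*

*(b) No query algorithm has both of the following properties in all continuous games: every global Nash equilibrium is stable, and the iterates are almost surely unbounded when there is no local Nash equilibrium.*

*(c) Fix $d\ge2$, $r>0$, an initial point, and a query algorithm with a bounded number of queries per iteration. There is a locally Lipschitz two-player game with $E_r\neq\emptyset$ in which, almost surely, $\sum_tG(z_t)^b=\infty$ for all $0<b<d-1$.*

By (a), the radius in Theorem 1(a) must be allowed to depend on the equilibrium. By (b), Assumption 1 cannot be weakened to continuity. By (c), the exponent in Theorem 1(c) must grow linearly with $d$.

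## 4 Connection with other algorithms

Double-FTR is the closest predecessor for general-sum games. It separates equilibria from other stationary points by the signs of the own Hessians. RTR compares costs directly, which is why it also works when second derivatives are inconclusive.

Redrawing a strategy after observing regret is an idea of Foster & Young (2006), Hart & Mas-Colell (2006) and Germano & Lugosi (2007), who study finite games. Their procedures are uncoupled, whereas RTR is coupled. For mixed equilibria, they reach approximate equilibria with fixed parameters, and exact convergence is obtained by changing the parameters over time. RTR converges exactly with one fixed rule.

The resampling step is a state-dependent hierarchical random walk. The strong recurrence of such walks is classical (Evans, 1989; Dawson et al., 2005), and it is the idea behind our Lemma 1. Noise that shrinks with the objective value has also been used in global optimization (Engquist et al., 2023).

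Two recent papers address the analogous question for local minimax points of zero-sum games. Hu & Simchi-Levi (2026) use cost comparisons and restarts to obtain global almost sure convergence to calm local minimax points when all stationary points are nondegenerate. Chen et al. (2026) use a growing grid search whose limits are exactly the local minimax points, with attraction at those that are isolated among stationary points. They also show that no Borel method finds a local minimax point from a positive-measure set of starts in every smooth game that has one. Corollary 2 shows that local Nash equilibria present no such obstruction.

## 5 Related work

Second-order methods with stability guarantees have been developed for zero-sum problems under nondegeneracy conditions (Chinchilla et al., 2022; Gupta et al., 2024). For general-sum games, Chao & Etesami (2026) study global convergence under an $n$-sided Polyak–Łojasiewicz condition. Daskalakis et al. (2023) and Kosohorská et al. (2026) obtain convergence to first-order equilibria, which need not satisfy Definition 2.1. Wang (2026) constructs globally convergent continuous updates for finite games.

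On the negative side, Letcher (2021) gives an analytic game whose only stationary point is a strict maximum, so non-convergence must be allowed when no equilibrium exists. Milionis et al. (2023) and Soleymani et al. (2026) prove topological obstructions for continuous deterministic dynamics. RTR lies outside that class.

## 6 Examples

The following conclusions are consequences of the theorems. We report no numerical experiments.

**An equilibrium decided by high-order terms.** Let $f_1=xy\pm x^{2k}$ and $f_2=-xy$, with $k\ge2$. In both games the origin is the only stationary point and is regular, and the derivatives there agree up to order $2k-1$. With the plus sign the origin is a Nash equilibrium, and Newton-RTR converges to it from every start, eventually at a quadratic rate. With the minus sign the iterates do not converge.

**An equilibrium on a line of spurious points.** Let $f_1=yx^3$ and $f_2=xy$. Every point $(0,y)$ satisfies the first- and second-order necessary conditions, but only the origin is a local Nash equilibrium. A rule that rests at stationary points fails from starts arbitrarily close to it. RTR converges to the origin almost surely.

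**An arbitrary equilibrium set.** Let $F\subset\mathbb R$ be nonempty and closed, and let $h$ be smooth with zero set $F$. For $f_1=xh(y)$ and $f_2=xy$ we have $E_r=\{0\}\times F$. Every point of this set is stable and the iterates converge to one of them, even if $F$ is a Cantor set.

## 7 Conclusion

We gave a memoryless update rule whose stable points, at small test radii, are exactly the local Nash equilibria of an arbitrary locally Lipschitz game. It converges globally whenever an equilibrium of the tested radius exists, and a Newton correction makes it fast near regular equilibria. The best exponent in Theorem 1(c) remains open between $d-1$ and $3d+4$.

## A Deferred proofs

We treat both algorithms together by taking $Y(z)=z$ for Algorithm 1. In both cases $Y(z)\in Q_0(z)$, and $(z_t)$ is a time-homogeneous Markov chain. Let $\mathcal F_t$ be generated by $z_0,\dots,z_t$. We use three standard facts (Durrett, 2019, Chapter 4).

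- *Maximal inequality.* A nonnegative supermartingale satisfies $\mathbb P(\sup_tX_t\ge u)\le\mathbb EX_0/u$.
- *Lévy's zero–one law.* For every event $A$ determined by the trajectory, $\mathbb P(A\mid\mathcal F_t)\to\mathbf 1_A$ almost surely.
- *Conditional Borel–Cantelli lemma.* If $A_t\in\mathcal F_{t+1}$, then infinitely many $A_t$ occur almost surely on the event $\sum_t\mathbb P(A_t\mid\mathcal F_t)=\infty$.

For $z$ in a bounded set, $\rho$ is $L$-Lipschitz in each of $z$ and $\xi$, for some $L\ge1$. Since $\rho(z,0)=0$, we have $G(z)\le L$. Every $\xi$ within $G(z)/(2L)$ of a maximizer has regret at least $G(z)/2$. Hence, for $z$ and $z^*\in E_r$ in that set,

$$\rho(z,\xi)\le L|z-z^*|,\qquad\mathbb P\big(\rho(z,\xi)\ge G(z)/2\big)\ge\Big(\frac{G(z)}{4L}\Big)^d.\tag{1}$$

### A.1 One resampling step

Fix a reference point $a\in\mathbb R^d$. For $z\ne a$ define

$$m(z)=\max\{k\in\mathbb Z:a\in\overline{Q_k(z)}\},\qquad U(z)=3^{-m(z)},$$

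and put $U(a)=0$. The maximum exists because some central cell contains both points, while sufficiently small cells around $z$ are separated from $a$.

Clearly $|z-a|\le U(z)$. Also $U(z)\to0$ as $z\to a$. Indeed, for each $k$, the union of the level-$k$ cells whose closures miss $a$ has positive distance from $a$.

**Lemma 1.** *Let $z\ne a$, $m=m(z)$ and $y\in Q_m(z)$, and let $K\ge m$ be an integer. Draw $j$ as in Algorithm 1, and then draw $z^+$ uniformly from $Q_{K-j}(y)$. Then $U(y)\le U(z)$ and*

$$\mathbb E\,U(z^+)\le\big(1-\tfrac14\,3^{-d}\theta^{K-m}\big)U(z).$$

*Proof.* For $i\ge0$, the closure of $Q_{m-i}(z)$ contains $a$. So $U\le3^iU(z)$ on $Q_{m-i}(z)$. Taking $i=0$ gives the first claim.

If $j<K-m$, then $z^+\in Q_m(z)$ and $U(z^+)\le U(z)$.

The event $j\ge K-m$ has probability $\theta^{K-m}$. Conditionally on it, $i=j-(K-m)$ has the original law of $j$, and $z^+$ is uniform on $Q_{m-i}(y)=Q_{m-i}(z)$.

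At least one of the $3^d$ subcells of $Q_m(z)$ has $a$ in its closure, and $U\le U(z)/3$ on that subcell. Given $i=0$, the mean of $U(z^+)/U(z)$ is therefore at most $1-\frac23 3^{-d}$. Given $i\ge1$, the ratio is at most $3^i$.

Since $3\theta=3^{-d-1}\le\frac19$, the mean of the ratio given $j\ge K-m$ is at most

$$1-\tfrac23\,3^{-d}+\sum_{i\ge1}(3\theta)^i\le1-\tfrac23\,3^{-d}+\tfrac38\,3^{-d}\le1-\tfrac14\,3^{-d}.$$

Combining the two events proves the lemma. □

### A.2 Proof of Theorem 1

Say that $z^*$ has *property (S)* if, for every $\varepsilon>0$,

$$\mathbb P_z\Big(\sup_t|z_t-z^*|\le\varepsilon\ \text{ and }\ \sum_tG(z_t)^{3d+4}<\infty\Big)$$

equals one at $z=z^*$ and tends to one as $z\to z^*$.

**Lemma 2.** *Let $z^*\in E_r$ and take $a=z^*$. Suppose that $Y(z^*)=z^*$ and that $Y(z)\in Q_{m(z)}(z)$ for all $z\neq z^*$ near $z^*$. Then $z^*$ has property (S).*

*Proof.* The chain started at $z^*$ stays there. Let $L$ be as in (1) for the unit ball around $z^*$. Choose $0<u\le\min\{\varepsilon,L^{-2}\}$ so that the hypothesis on $Y$ holds within distance $u$ of $z^*$.

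Let $0<U(z)\le u$ and $m=m(z)$, so that $m\ge0$. Fix $\xi$ with $\rho=\rho(z,\xi)>0$ and put $K=k(\rho)$. By (1),

$$3^{-K}\le\rho^2\le L^2U(z)^2\le U(z)=3^{-m}.$$

Thus $K\ge m$ and $\rho\le1$. The minimality of $K$ gives $3^{-K}\ge\rho^2/3$, so

$$\theta^{K-m}U(z)=\theta^K3^{m(d+1)}\ge(\rho^2/3)^{d+2}.$$

By Lemma 1, $\mathbb E[U(z^+)\mid\xi]\le U(z)-c_1\rho^{2d+4}$ for a constant $c_1>0$. This also holds when $\rho=0$, because then $z^+=Y(z)$. Averaging over $\xi$ and using (1) gives

$$\mathbb E\,U(z^+)\le U(z)-c_2\,G(z)^{3d+4}\qquad\text{whenever }U(z)\le u,\tag{2}$$

with $c_2>0$.

Let $\tau$ be the first time that $U(z_t)>u$. By (2), $U(z_{t\wedge\tau})$ is a nonnegative supermartingale, and

$$\mathbb P_z(\tau<\infty)\le\frac{U(z)}u,\qquad\mathbb E_z\sum_{t<\tau}G(z_t)^{3d+4}\le\frac{U(z)}{c_2}.$$

On $\{\tau=\infty\}$ the iterates stay within $\varepsilon$ of $z^*$, and the sum is almost surely finite. Finally, $U(z)\to0$ as $z\to z^*$. □

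**Lemma 3.** *Almost surely, the trajectory has an accumulation point. Almost surely, if it has an accumulation point outside $E_r$, then it visits every nonempty open set infinitely often.*

*Proof.* Take $a=0$. If $z\notin Q_0(0)$, then $m(z)<0$. Since $Y(z)\in Q_0(z)$ and $k(\rho)\ge0$, Lemma 1 gives $\mathbb E\,U(z^+)\le U(z)$.

So, starting from any fixed time and state, $U(z_t)$ stopped on entering $Q_0(0)$ is a nonnegative supermartingale. It is therefore almost surely bounded. It follows that the trajectory almost surely either visits $Q_0(0)$ infinitely often or is bounded. In both cases it has an accumulation point.

Now let $B$ be a closed ball disjoint from $E_r$, and let $B'$ be any ball. By (1), there is $c>0$ with $\mathbb P(\rho(z,\xi)\ge c)\ge c$ for all $z\in B$. Choose $M\ge0$ such that the central cell $Q$ of level $-M$ contains $B\cup B'$. It then also contains $Y(B)$.

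If $z\in B$, $\rho\ge c$ and $j=k(\rho)+M$, then the next iterate is uniform on $Q$. Since $k(\rho)\le k(c)$, we get

$$\mathbb P_z(z_1\in B')\ge c\,(1-\theta)\,\theta^{k(c)+M}\,\frac{\operatorname{vol}B'}{\operatorname{vol}Q}>0\qquad(z\in B).$$

By the conditional Borel–Cantelli lemma, infinitely many visits to $B$ almost surely force infinitely many visits to $B'$. Apply this to all pairs of balls with rational centres and radii. □

**Lemma 4.** *If every point of $E_r$ has property (S), then conclusions (a)–(c) of Theorem 1 hold.*

*Proof.* If $E_r=\emptyset$, then (b) follows from Lemma 3.

Suppose $E_r\neq\emptyset$. By Lemma 3, the trajectory almost surely has an accumulation point in $E_r$: if it has one outside $E_r$, then every point of $\mathbb R^d$ is an accumulation point. For $\varepsilon>0$, let

$$A_\varepsilon=\Big\{\limsup_{s,t\to\infty}|z_s-z_t|\le2\varepsilon\ \text{ and }\ \sum_tG(z_t)^{3d+4}<\infty\Big\},\qquad p(z)=\mathbb P_z(A_\varepsilon).$$

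Deleting finitely many iterates does not affect $A_\varepsilon$. The Markov property and Lévy's law therefore give

$$p(z_t)=\mathbb P(A_\varepsilon\mid\mathcal F_t)\to\mathbf 1_{A_\varepsilon}\quad\text{almost surely}.$$

By (S), $p\ge\frac12$ on an open set containing $E_r$. The trajectory almost surely visits this set infinitely often, so $A_\varepsilon$ holds almost surely.

Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that the trajectory is almost surely Cauchy. Its limit is its accumulation point in $E_r$. This proves (b) and (c).

Points of $E_r$ are stable by (S). A point outside $E_r$ is the centre of a closed ball disjoint from $E_r$. By (b), the trajectory almost surely leaves that ball from every start, so the point is not stable. The second sentence of (a) follows because $E_r$ grows as $r$ decreases. □

For Algorithm 1, $Y$ is the identity, so Lemma 2 applies at every point of $E_r$. Lemma 4 then proves Theorem 1. □

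*Justification of Remark 1.* Omit the sum from (S) and from $A_\varepsilon$. In Lemma 2, (R1) gives $3^{-K}\le s(\rho)\le U(z)$, so $K\ge m$. This is all that the supermartingale property needs. In Lemma 3, use only those rational balls $B$ on which (R2) holds. Their interiors cover the complement of $E$. The rest is unchanged.

### A.3 Proof of Theorem 2

We verify (S) at every $z^*\in E_r$. Lemma 4 then gives the conclusions of Theorem 1. Note that $\omega(z^*)=0$, so $Y(z^*)=z^*$.

**Singular equilibria.** If $J(z^*)$ is singular, then $J$ is locally Lipschitz by hypothesis. Hence $\sigma(z)\le\Lambda|z-z^*|$ near $z^*$ for some $\Lambda$. Take $a=z^*$. For $z$ close enough to $z^*$,

$$\sigma(z)^2\le|z-z^*|\le U(z).$$

So either $\sigma(z)=0$ or $k(\sigma(z))\ge m(z)$. In both cases $Y(z)\in Q_{m(z)}(z)$, and Lemma 2 applies.

**Regular equilibria.** Write $e=|z-z^*|$. Near $z^*$ the function $\sigma$ is bounded away from zero, so $k(\sigma(z))\le k_0$ for some $k_0$. For small $e$,

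$$z^*\in\overline{Q_{k_0}(z)}\subset\overline{Q_{k(\sigma(z))}(z)}.$$

Clipping to the latter cube therefore does not increase the distance to $z^*$. Moreover,

$$z-J(z)^{-1}\omega(z)-z^*=J(z)^{-1}\int_0^1\big[J(z)-J(z^*+v(z-z^*))\big](z-z^*)\,dv .$$

This is $o(e)$, and it is $O(e^2)$ if $J$ is locally Lipschitz. Since $\beta=O(e)$, the same bounds hold for $|Y(z)-z^*|$.

The resampled cell has side at most $3^j\rho^2$. By (1),

$$|z^+-z^*|\le|Y(z)-z^*|+3^jL^2e^2.\tag{3}$$

This proves (a). It also proves (c), because $\mathbb E\,3^j=(1-\theta)/(1-3\theta)\le\frac98$.

Choose $\delta>0$ so that (3) holds and $|Y(z)-z^*|\le e/4$ for $e\le\delta$. Put

$$e_t=|z_t-z^*|,\qquad M_T=\sup_{t\ge0}\,(2/3)^t\,3^{j_{T+t}}.$$

Bounding the supremum by the sum gives $\mathbb EM_T\le4$. Suppose that

$$e_T\le\delta\quad\text{and}\quad L^2M_Te_T\le\tfrac14.\tag{4}$$

Then (3) gives, by induction on $t$,

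$$e_{T+t}\le2^{-t}e_T,\qquad 3^{j_{T+t}}L^2e_{T+t}\le\tfrac14(3/4)^t.$$

Substituting these bounds into (3) shows that $e_{t+1}=o(e_t)$.

For $T=0$, the probability of (4) tends to one as $e_0\to0$. Since $G(z_t)\le Le_t$, this proves (S).

By Fatou's lemma, $\liminf_TM_T<\infty$ almost surely. So on the event $z_t\to z^*$, condition (4) almost surely holds for some $T$. This proves (b). □

### A.4 Proof of Theorem 3

**(a)** Let $f_1(x,y)=-e^{-1/x^2}$, extended by zero at $x=0$, and let $f_2=0$. The origin is not a local Nash equilibrium. An algorithm with the second property, started there, almost surely moves after finitely many queries.

Hence there is $\eta>0$ such that, with positive probability, it moves without having queried any point with $0<|x|\le\eta$. Multiply $f_1$ by a smooth function of $x$ that vanishes for $|x|\le\eta/2$ and equals one for $|x|\ge\eta$.

In both games, $f_1$ and all its derivatives vanish at $x=0$. On the event above, the algorithm therefore receives the same answers and still moves. In the new game the origin is a local Nash equilibrium, and it is not stable.

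**A family of games.** For (b) and (c), take $x\in\mathbb R$, $y\in\mathbb R^n$, and

$$f_1=x\,h(y),\qquad f_2=0,\qquad h\ge0.$$

Then $G=r\,h(y)$. Points with $h(y)=0$ are global Nash equilibria, and there are no other local Nash equilibria.

We construct numbers $0<\varepsilon_k\le2^{-k}$, closed cubes $C_1\supset W_1\supset C_2\supset W_2\supset\cdots$ shrinking to a point $y^*$, and continuous functions $h_k$ such that:

- $h_k\ge\varepsilon_k$ everywhere, with equality on $C_k$;
- $h_{k+1}=h_k$ outside $W_k$, and $h_{k+1}\le h_k$ on $W_k$.

We start with $C_1=[0,1]^n$ and $h_1\equiv\varepsilon_1$. The functions $h_k$ converge uniformly to a continuous $h$ with $h(y^*)=0$, and $h=h_k$ outside $W_k$. With the same random seed, runs on $h$ and on $h_k$ agree until a point with $y\in W_k$ is queried.

**(b)** Suppose that the algorithm has the second property. Take $n=1$ and $\varepsilon_k=2^{-k}$, and let $y_k$ be the centre of $C_k$.

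The game defined by $h_k$ has no local Nash equilibrium. So there is $q\ge1$ such that, with probability at least $\frac34$, the run from $(0,y_k)$ leaves $\{|z|\le3\}$ after at most $q$ queries. Among $4q$ disjoint closed subintervals of $C_k$, each of length at most $2^{-k}$, one is hit by the first $q$ queries with probability at most $\frac14$. Call it $W_k$.

Let $C_{k+1}$ be the middle third of $W_k$. Set $h_{k+1}=\varepsilon_{k+1}$ there and interpolate linearly on the rest of $W_k$.

In the limit game, the run from $(0,y_k)$ leaves $\{|z|\le3\}$ with probability at least $\frac12$. Since $y_k\to y^*$, the Nash equilibrium $(0,y^*)$ is not stable.

**(c)** Take $n=d-1$. Count each iterate as a query, and let $q$ bound the resulting number of queries per iteration. Let $\delta_k$ be the side of $C_k$. Choose $\varepsilon_k\le2^{-k}$, smaller than $\varepsilon_{k-1}$ when $k>1$, and so small that $T_k=\lceil\varepsilon_k^{-n+1/k}\rceil$ satisfies

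$$qT_k\le2^{-k}\big\lfloor\delta_k/(5\varepsilon_k)\big\rfloor^n .$$

The cube $C_k$ contains $\lfloor\delta_k/(5\varepsilon_k)\rfloor^n$ disjoint closed cubes of side $4\varepsilon_k$. In the game $h_k$, one of them is queried during the first $T_k$ iterations with probability at most $2^{-k}$. Call it $W_k$.

Let $C_{k+1}$ be the concentric cube of side $2\varepsilon_k$. After choosing $\varepsilon_{k+1}$, put

$$h_{k+1}=\min\{\varepsilon_k,\ \varepsilon_{k+1}+\operatorname{dist}(\cdot,C_{k+1})\}\quad\text{on }W_k.$$

This agrees with $h_k$ on the boundary of $W_k$. All the $h_k$ are thus 1-Lipschitz, and so is $h$.

In the limit game, with probability at least $1-2^{-k}$, the first $T_k$ iterates have $y\notin W_k$ and hence $G\ge r\varepsilon_k$. By the Borel–Cantelli lemma, this almost surely happens for all large $k$. Then, for every $0<b<n$ and all large $k$,

$$\sum_tG(z_t)^b\ge r^b\,\varepsilon_k^{\,b-n+1/k},$$

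and the right-hand side tends to infinity. □

### A.5 Proof of Proposition 1

Here $\omega=(x-y,\ y-x+x^2+\lambda)$ and $D=I$. This gives the claims about stationary points.

**(a)** Since $D=I$, double-FTR is gradient descent on $\frac12\|\omega\|_2^2$. At $(0,-\lambda/2)$ the gradient of this function vanishes, and its Hessian is

$$\begin{pmatrix}2+\lambda&-2\\-2&2\end{pmatrix}\succ0 .$$

So this point is strictly stable for small $\gamma$.

**(b)** Choose a closed ball $B$ around the origin whose $T_0$-orbits stay within $\varepsilon/2$ of the origin and converge to it. By stability, continuity and compactness, the convergence is uniform on $B$. Hence $T_0^k(B)\subset\frac12B$ for some $k\ge1$.

By uniform continuity on compact sets, for small $\lambda$ we have $T_\lambda^k(B)\subset B$, and $T_\lambda^i(B)$ lies within $\varepsilon$ of the origin for all $i\le k$. Iterating proves the claim. □

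## B Extension to constrained games

Let player $i$ be restricted to a nonempty closed convex set $X_i$, and let the costs be locally Lipschitz on $X=\prod_iX_i$. Write $\pi_i$ and $\pi$ for the Euclidean projections onto $X_i$ and $X$. For $z\in\mathbb R^d$ and $w=\pi(z)$, define

$$\rho(z,\xi)=|z-w|+\max_i\Big(f_i(w)-f_i\big(\pi_i(w_i+r\xi_i),w_{-i}\big)\Big)_+ .$$

Let $E^X_r=\{z:\rho(z,\cdot)\equiv0\}$.

**Theorem 4.** *A point is a local Nash equilibrium of the constrained game if and only if it lies in $E^X_r$ for all small $r$. For RTR with this regret, the stable points are exactly those of $E^X_r$. If $E^X_r\ne\emptyset$, then from every start $z_t$ and the feasible profiles $\pi(z_t)$ converge almost surely to the same point of $E^X_r$.*

*Proof.* The first term of $\rho$ forces $E_r^X\subset X$. For $w\in X$, the deviations $\pi_i(w_i+r\xi_i)$ include every feasible strategy within distance $r$ of $w_i$. They all lie within distance $r\sqrt{n_i}$ of $w_i$. This proves the first claim.

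Projections are Lipschitz, so $\rho$ is locally Lipschitz. The other claims follow from Remark 1 and the continuity of $\pi$. □

For the mixed extension of a finite game, $E_1^X$ is the set of all Nash equilibria, which is nonempty. So in every finite game, degenerate or not, every Nash equilibrium is stable for RTR with $r=1$, and the iterates converge almost surely to a Nash equilibrium.
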